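\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newproof{proof}{Proof}

\newcommand{\rc}{\mathsf{rc}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\cnt}{\mathsf{count}}

\begin{document}

\title{Dynamic Scheduling of Monotonic Intervals in Optimal Amortised Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the amortised complexity of dynamic interval scheduling for monotonic sets, in which no interval contains another, on a word RAM with integer endpoints. A deterministic linear-space data structure inserts and removes intervals, tests membership in the greedy optimal set, and returns the size of an optimal schedule inside any time window, each in $O(\log n/\log\log n)$ amortised time. The previous bound of $O(\log n)$ rests on dynamic trees, which cannot be made faster in general. For words of $\Theta(\log n)$ bits the new bound is optimal, even for intervals of equal length. We obtain the same bound for exact distances in a dynamic proper interval graph given by its intervals. For arbitrary sets with at most $d$ pairwise overlapping intervals, updates take $O(d\log n/\log\log n)$ amortised time.
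\end{abstract}

\section{Introduction}

Suppose that a laboratory takes bookings for a single instrument. Each request names a starting time and a finishing time, and the laboratory wants to grant as many requests as it can without a clash. This is the interval scheduling problem. For a fixed set of requests it is solved greedily: always grant the request that finishes first among those that still fit~\cite{kt}.

In practice requests arrive and are withdrawn, and one such change can alter the entire greedy schedule. A dynamic algorithm therefore represents the schedule implicitly and answers questions about it. Gavruskin, Khoussainov, Kokho and Liu~\cite{gkkl} studied this problem for \emph{monotonic} sets, where no interval contains another. Their \emph{compatibility forest} links each interval to the next greedy choice. Their \emph{linearised tree} is a binary form of this forest in which an update changes only a constant number of edges. Storing it as a dynamic tree~\cite{st} gives $O(\log n)$ time per operation.

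We ask whether this logarithm belongs to the scheduling problem or only to the tool. Dynamic trees need $\Omega(\log n)$ time per operation, even when every tree is a path~\cite{pd}. Hence no better general implementation of them will help. We show that linearised trees are nevertheless easier to maintain than arbitrary trees.

\subsection{Related work.}
Besides the $O(\log n)$ bound, \cite{gkkl} gives $O(d\log^2 n)$ amortised update time for arbitrary sets with at most $d$ pairwise overlapping intervals. Chen, He, Munro, Peng, Wu and Zhang~\cite{chen} maintain exact distances in the intersection graph of a monotonic set, that is, in a proper interval graph, in $O(\log n)$ worst-case time. To our knowledge no sublogarithmic bound was known for either monotonic problem. For unrestricted sets, Gawrychowski and Pokorski~\cite{gp} maintain the exact optimum in $\tilde O(n^{1/3})$ amortised time. Approximate solutions are studied in~\cite{hnw,cmr}.

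Several of our tools come from elsewhere. Representing a changing tree by its Euler tour is due to Henzinger and King~\cite{hk}. Shrinking a graph to the parts updated in a period of time, over a hierarchy of periods, appears in Eppstein's offline algorithm for minimum spanning trees~\cite{epp}. Planar pieces small enough for table lookup are used by Gustedt~\cite{gus} and by \L\k{a}cki and Sankowski~\cite{ls} for partially dynamic connectivity. Storing small offsets from a few exact values follows Dietz~\cite{dietz}. Our drawing of a monotonic set is a version of Heath and Rosenberg's two-page embedding of one-queue graphs~\cite{hr}.

\subsection{Our results.}
We work on a word RAM with integer endpoints. We introduce the \emph{layered tour} data structure, and in {\bf Theorem~\ref{thm:main}} we prove that it maintains a monotonic set in $O(\log n/\log\log n)$ amortised time per operation. In addition to the membership query of~\cite{gkkl}, it returns the size of an optimal schedule inside any given window. {\bf Proposition~\ref{prop:lower}} gives a matching lower bound for words of $\Theta(\log n)$ bits. {\bf Theorem~\ref{thm:overlap}} lowers the update time for overlap $d$ to $O(d\log n/\log\log n)$. {\bf Theorem~\ref{thm:dist}} gives $O(\log n/\log\log n)$ time for distances in proper interval graphs. All our bounds are amortised, whereas $O(\log n)$ can be achieved in the worst case~\cite{gkkl,chen}.

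The data structure has about $\log_B n$ levels, where $B\approx(\log n)^{1/5}$. Level $k$ describes the Euler tour of the linearised tree on the intervals used in the last $B^k$ operations or fewer. It must absorb a batch of $B^{k-1}$ operations in $O(B^{k-1})$ time, which is less than the number of points it holds. This is possible because the tour lies in a planar graph, whose pieces can be packed into words.

Two obstacles arise. First, the graph is planar only at each single moment. Intervals present at different times may be nested, so the edges used over time need not lie in any one planar graph. We keep two packings, for an old and for a recent interval set, and connect them through a Hamiltonian cycle that their graphs share. Second, the sizes of schedules are too large to be packed. We show that it suffices to pack their changes modulo $3$.

\smallskip
\noindent\emph{Organisation of the paper.} Section~\ref{sec:pre} fixes the problem and the known tools. Section~\ref{sec:tour} defines the tour, and Section~\ref{sec:pack} shows how to pack it. Section~\ref{sec:ds} describes the data structure and proves the upper and lower bounds. Section~\ref{sec:ext} treats non-monotonic sets and distances.

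\section{Preliminaries}\label{sec:pre}

\noindent\emph{Interval scheduling basics.} We use the notation of~\cite{gkkl}. An interval $i$ has endpoints $s(i)<f(i)$. Intervals $i,j$ are \emph{compatible} if $f(i)<s(j)$ or $f(j)<s(i)$, and otherwise they \emph{overlap}. An \emph{optimal set} is a largest set of pairwise compatible intervals. The order $\prec$ compares finishing times, and in a tie the interval that starts later is the smaller. In a monotonic set all starting times are distinct, all finishing times are distinct, and $\prec$ is also the order of the starting times.

Let $\rc(i)$ be the least interval that starts after $f(i)$. The \emph{compatibility forest} makes $\rc(i)$ the parent of $i$. The path from the least interval to its root is the \emph{greedy optimal set}, and it is optimal~\cite{kt}. Note that $i\prec j$ implies $\rc(i)\preceq\rc(j)$ whenever $\rc(j)$ exists.

\smallskip
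\noindent\emph{Permutations.} Products act from right to left. A permutation is \emph{cyclic} if it has exactly one cycle. For a permutation $\rho$ and a subset $V$ of its domain, $\rho|V$ sends $p\in V$ to the first element of $V$ among $\rho p,\rho^2p,\dots$. If a permutation $\theta$ fixes everything outside $V$, then
\begin{equation}\label{eq:restrict}
(\rho\theta)|V=(\rho|V)\,\theta .
\end{equation}

\subsection{Data Structures}

We use three known results, all deterministic and in linear space.

\smallskip
\noindent\emph{Dictionary.} A set of $n$ keys of $O(1)$ words each supports insertion, deletion, and predecessor and successor search in $O(\log n/\log\log n)$ time~\cite{pt}.

\smallskip
\noindent\emph{Split-find.} Let the elements of $\{1,\dots,m\}$ be initially unflagged. Any online sequence of $q$ operations ``flag $x$'' and ``find the least flagged element $\ge x$'' takes $O(m+q)$ time~\cite{gt,ia}.

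\smallskip
\noindent\emph{Planar separators.} Given a simple planar graph on $m$ vertices and an integer $q$ larger than some absolute constant, one can find in $O(m)$ time a set of $O(m/\sqrt q)$ vertices whose removal leaves components of at most $q$ vertices. For $m\le q$ the set is empty. Otherwise one embeds the graph~\cite{ht}, triangulates it, and takes the boundary vertices of a $q$-division~\cite{good,kms}.

\subsection{Problem Setup}

The set $I$ is initially empty, and $n$ denotes its current size. It is monotonic at all times, except in Section~\ref{sec:overlap}. The operations are as follows.
\begin{itemize}
\item $\mathsf{insert}(i)$ and $\mathsf{remove}(i)$ update $I$.
\item $\mathsf{query}(i)$ decides whether $i\in I$ is in the greedy optimal set.
\item $\cnt(x,y)$ returns the size of an optimal set of $\{i\in I: x\le s(i),\ f(i)\le y\}$.
\end{itemize}
The machine is a word RAM with multiplication and words of at least $\log n$ bits. Endpoints are integers of $O(1)$ words.

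We keep $I$ in dictionaries by starting and by finishing time. The least interval is always in the greedy optimal set. Any other interval $i$, with predecessor $j$, is in it exactly when $\cnt(-\infty,f(i))>\cnt(-\infty,f(j))$. So we need not discuss $\mathsf{query}$ further.

We divide time into \emph{epochs}. An epoch that begins with $n_0$ intervals inserts them into a fresh data structure and then lasts for $\lfloor n_0/2\rfloor+1$ operations. The initial insertions are charged to the previous epoch. It therefore suffices to process at most $N$ operations on an empty set, with $N=O(n_0+1)$ known in advance, in $O(N\log N/\log\log N)$ time and $O(N)$ space.

\section{Tour of a Monotonic Set}\label{sec:tour}

\subsection{Definition of Tour}

Let $U$ be the set of all intervals inserted during the epoch, where every insertion creates a new element. The set $U$ is used only in the analysis and need not be monotonic. Order the endpoints of $U$ by value. Among equal values put starting times before finishing times, and break the remaining ties by time of insertion.

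Each $i\in U$ has four \emph{points} $i^1,i^2,i^3,i^4$, which we arrange on a circle. First list the pairs $i^1,i^2$ in increasing order of $s(i)$. Then list all endpoints in decreasing order, writing $i^3$ for $f(i)$ and $i^4$ for $s(i)$. Let $\sigma$ send each point to the next one on the circle.

For $J\subseteq U$, let $\tau_J$ swap $i^1$ with $i^3$ and $i^2$ with $i^4$ for every $i\in J$, and fix all other points. We call these pairs the \emph{chords} of $i$. The \emph{tour} of $J$ is
\[
\pi_J=\sigma\tau_J .
\]
Thus an update adds or deletes two chords. The next lemma says that $\pi_J$ is in effect the Euler tour of the linearised tree.

\begin{lemma}\label{lem:tour}
If $J$ is monotonic, then $\pi_J$ is cyclic. If $g$ is the greatest interval of $J$, then from $g^3$ onwards the points $j^3$, $j\in J$, appear in preorder of the compatibility forest, with roots and siblings taken in decreasing order.
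\end{lemma}
\begin{proof}
For $J=\emptyset$ we have $\pi_J=\sigma$. Otherwise every cycle of $\pi_J$ contains a point of $J$, so by~\eqref{eq:restrict} we may assume $U=J$. Number the intervals $1,\dots,g$ in increasing order. Then $\pi_J$ sends $j^3$ to $j^2$. It sends $j^4$ to $(j+1)^1$ if $j<g$, and $g^4$ to $g^3$.

From $j^2$ the tour goes to $\sigma j^4$, which is given by the endpoint just before $s(j)$. If this endpoint is some $f(\ell)$, then $\ell$ is the greatest child of $j$, and we arrive at $\ell^3$. Otherwise $j$ is a leaf and we arrive at $j^1$, either through $(j-1)^4$ or, for $j=1$, directly.

From $j^1$ the tour goes to $\sigma j^3$, which is given by the endpoint just before $f(j)$. If this is $f(j-1)$, then $j-1$ and $j$ are siblings or are both roots, and we arrive at $(j-1)^3$. Otherwise it is some $s(\ell)$, and $j$ is the least among its siblings or among the roots. We then pass through $\ell^4$ to $\rc(j)^1$, or to $g^3$ if $j$ is a root.

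These are the moves of a depth-first search that enters $j$ at $j^3$ and leaves it at $j^1$. So the cycle of $g^3$ contains all points $j^1,j^2,j^3$, and it contains each $j^4$ because it contains $\pi_Jj^4$.\qed
\end{proof}

\subsection{Heights}

With each point we associate the intervals to its right. Let $R(i^4)$ consist of the $j\in U$ for which $s(j)$ follows $s(i)$, and let $R(i^3)$ consist of those for which $s(j)$ follows $f(i)$. Put $R(i^1)=R(i^2)=R(i^4)\cup\{i\}$. The definition of $\sigma$ gives
\begin{equation}\label{eq:R}
R(\sigma i^1)=R(\sigma i^4)=R(i^1),\qquad R(\sigma i^2)=R(i^4),\qquad R(\sigma i^3)=R(i^3).
\end{equation}
The \emph{height} $D_J(p)$ is the size of an optimal set of $J\cap R(p)$. If $J$ is monotonic and $i\in J$, then $i$ is the least interval of $J\cap R(i^1)$. Hence
\begin{equation}\label{eq:greedy}
D_J(i^1)=1+D_J(i^3),
\end{equation}
and $D_J(i^1)$ is the \emph{depth} of $i$, the number of intervals on the path from $i$ to its root.

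\begin{lemma}\label{lem:height}
Let $J,J'\subseteq U$ be monotonic and $\delta=D_{J'}-D_J$.
\begin{itemize}
\item[(a)] If $p$ is a point of an interval that lies in both sets or in neither, then $\pi_Jp=\pi_{J'}p$ and $\delta(\pi_Jp)=\delta(p)$.
\item[(b)] $|\delta(\sigma p)-\delta(p)|\le1$ for every point $p$.
\item[(c)] If $J'=J\cup\{i\}$ and $i\notin J$, then $\delta(i^3)=\delta(i^4)=0$ and $\delta(i^1)=\delta(i^2)=1+D_J(i^3)-D_J(i^4)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p$ be a point of $i$. By~\eqref{eq:R} and~\eqref{eq:greedy}, the increment $D_J(\pi_Jp)-D_J(p)$ is $-1$ if $i\in J$ and $p=i^1$, is $+1$ if $i\in J$ and $p=i^3$, and is $0$ in all other cases. The same holds for $J'$, which proves (a).

By~\eqref{eq:R}, $R(\sigma p)$ equals $R(p)$, or gains one interval, or loses one. So both heights change by an amount in $\{0,1\}$, or both by an amount in $\{0,-1\}$. This proves (b).

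For (c), note that $i$ lies in neither $R(i^3)$ nor $R(i^4)$ and that $D_J(i^1)=D_J(i^4)$. Now apply~\eqref{eq:greedy} to $J'$.\qed
\end{proof}

\begin{lemma}\label{lem:count}
Let $J$ be monotonic with greatest interval $g$, and let $i\preceq j$ be in $J$. An optimal set of $\{\ell\in J:i\preceq\ell\preceq j\}$ has size
\[
D_J(i^1)-D_J(j^1)+\varepsilon,
\]
where $\varepsilon=1$ if the tour started at $g^3$ meets $j^3$ no later than $i^3$, and $\varepsilon=0$ otherwise.
\end{lemma}
\begin{proof}
The required size is the number of intervals $\preceq j$ on the path from $i$ to its root. Depth does not increase along $\prec$. So the $D_J(i^1)-D_J(j^1)$ intervals of the path that are deeper than $j$ are counted, and those less deep than $j$ are not.

It remains to consider the interval $u$ of the path that has the same depth as $j$. Since $\rc$ preserves order, induction on the depth shows that the preorder of Lemma~\ref{lem:tour} lists intervals of equal depth in decreasing order. If $u\succ j$, then the whole subtree of $u$, which includes $i$, comes before $j$. If $u\preceq j$, then $j$ comes no later than $u$ and hence no later than $i$.\qed
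\end{proof}

\subsection{Restricting the Tour}

\begin{lemma}\label{lem:planar}
Let $J\subseteq U$ be monotonic, let $A\subseteq U$ be nonempty, and let $V$ be the set of points of $A$. Put $\gamma=\pi_{J\setminus A}|V$, and let $\tau$ be $\tau_{J\cap A}$ acting on $V$.
\begin{itemize}
\item[(a)] The permutation $\gamma$ is cyclic and $\pi_J|V=\gamma\tau$.
\item[(b)] The graph on $V$ with edges $\{p,\gamma p\}$ and $\{p,\tau p\}$ is planar.
\item[(c)] If $J'$ is monotonic, $J'\setminus A=J\setminus A$ and $\delta=D_{J'}-D_J$, then $|\delta(\gamma p)-\delta(p)|\le1$ for all $p\in V$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:tour} and~\eqref{eq:restrict}.

For (b), draw $\sigma$ as an oriented circle. For $i\in J$ draw the chord $i^1i^3$ outside it and the chord $i^2i^4$ inside it. If $i\prec j$ are in $J$, then the circle has the orders $i^1,j^1,j^3,i^3$ and $i^2,j^2,j^4,i^4$. So the chords can be drawn without crossings.

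Consider a chord $pq$ of an interval of $J\setminus A$. The arc entering $p$ and the arc leaving $q$ lie on one side of this chord. The arc entering $q$ and the arc leaving $p$ lie on the other. Delete the chord and its ends, and join each of these two pairs of arcs by a curve running beside the deleted chord. No crossing is created. When this has been done for all such chords, the circle has become a simple closed curve that follows $\pi_{J\setminus A}$. It visits $V$ in the order $\gamma$, and the remaining chords are those of $\tau$.

For (c), let $p\in V$. Then $\pi_{J\setminus A}\,p=\sigma p$, and this move changes $\delta$ by at most $1$ by Lemma~\ref{lem:height}(b). The further moves up to $\gamma p$ start outside $V$. There $\pi_{J\setminus A}$ agrees with $\pi_J$, and it preserves $\delta$ by Lemma~\ref{lem:height}(a).\qed
\end{proof}

Note that $\gamma$ depends only on $A$ and $J\setminus A$. Two monotonic sets that agree outside $A$ thus give two planar graphs with a common Hamiltonian cycle, although the union of these graphs may be far from planar.

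\section{Packed Permutations}\label{sec:pack}

Put $B=\max\{B_0,\lceil(\log N)^{1/5}\rceil\}$ and $r=B^4$, where $B_0$ is an absolute constant fixed in Lemma~\ref{lem:regroup}. A \emph{short word} is a string of $O(r\log r)$ bits. Since $r\log r=o(\log N)$, any fixed polynomial-time function from $O(1)$ short words to a short word can be tabulated in $N^{o(1)}$ time and space. We do this at the start of the epoch, and we call an evaluation a \emph{lookup}. Throughout this section $b\ge1$ is an integer and $V$ is a nonempty set of at most $12Bb$ points.

\subsection{Definition of Layouts and Tables}

A \emph{layout} $X$ gives the points $p\in V$ distinct \emph{addresses} $(X(p),u)$. Here $X(p)$ is the number of a \emph{group} and $u\in\{1,\dots,r\}$ is a \emph{slot}. Groups are numbered consecutively, and every layout we use has $O(b)$ of them. For a permutation $\rho$ of $V$ let
\[
\cut_X(\rho)=|\{p\in V: X(\rho p)\ne X(p)\}|.
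\]
Clearly $\cut_X(\rho\rho')\le\cut_X(\rho)+\cut_X(\rho')$. Walking once round a cycle gives the following claim.

\begin{claim}\label{cl:tuples}
If $\rho$ is cyclic and $X_1,\dots,X_c$ are layouts, then $(X_1(p),\dots,X_c(p))$ takes at most $1+\sum_j\cut_{X_j}(\rho)$ distinct values.
\end{claim}

The \emph{table} $[\rho]_{X,Y}$ translates the $X$-address of $p$ into the $Y$-address of $\rho p$. For each group $g$ of $X$ it has an array listing the groups $Y(\rho p)$, $p\in g$, without repetition. It also has one short word that gives, for each occupied slot of $g$, the array position and the slot of the image. The \emph{size} of the table is the number of distinct pairs $(X(p),Y(\rho p))$. We abbreviate $[\rho]_{X,X}$ to $[\rho]_X$, and there each group also remembers its position in its own array. Tables contain only addresses, so they can be far smaller than $V$.

If $\rho$ is cyclic, a \emph{run} of $\rho$ in $X$ is a maximal sequence $p,\rho p,\rho^2p,\dots$ inside one group. If there is only one group, the whole cycle is one run, started at the least occupied slot. There are $\max\{1,\cut_X(\rho)\}$ runs.

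\begin{lemma}\label{lem:tables}
A table translates an address in $O(1)$ time. For given tables of size $O(b)$ the following hold.
\begin{itemize}
\item[(a)] We can compute $[\rho^{-1}]_{Y,X}$ from $[\rho]_{X,Y}$ in $O(b)$ time. We can delete and add $m$ entries, each given as a pair of addresses, in $O(b+m)$ time.
\item[(b)] We can compute $[\rho'\rho]_{X,Z}$ from $[\rho]_{X,Y}$ and $[\rho']_{Y,Z}$ in $O(b+T)$ time, where $T$ is the number of distinct triples $(X(p),Y(\rho p),Z(\rho'\rho p))$.
\item[(c)] If $\rho$ is cyclic and $\cut_X(\rho)=O(b)$, then from $[\rho]_X$ we can list the runs in cyclic order in $O(b)$ time. Afterwards the run through any address is found in $O(1)$ time.
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{bundle} $(g,g',w)$ consists of two groups and a short word $w$ describing a partial injection from the slots of $g$ to those of $g'$. A table of size $m$ splits into $m$ bundles, by one lookup each. Conversely, $m$ bundles with disjoint domains are assembled into a table in $O(b+m)$ time: discard the empty ones, bucket sort the rest by $(g,g')$, and merge their words by lookups.

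For (a), we invert a table by reversing each bundle. We delete an entry by editing a word, and we add an entry as a one-point bundle before reassembling.

For (b), take a bundle $(g,g',w)$ of the first table. A lookup on $w$ and the word of $g'$ in the second table lists the array positions that are actually reached. For each of them one more lookup yields a bundle of the product. These bundles correspond one-to-one to the triples.

For (c), lookups on the word of a group number its runs, give their first and last slots, and give the run through any slot. Translating the last address of a run leads to the next run. Each group keeps an array of pointers to its runs in the resulting list.\qed
\end{proof}

\subsection{Regrouping}

Updates increase the cut of a layout. The next lemma reduces it again without visiting the individual points.

\begin{lemma}\label{lem:regroup}
Let $\gamma$ be a cyclic permutation and $\tau$ an involution of $V$ such that the graph with edges $\{p,\gamma p\}$ and $\{p,\tau p\}$ is planar. Suppose that $\cut_X(\gamma)\le25b$ and that $[\gamma]_X$ and $[\tau]_X$ are given and have size $O(b)$. In $O(b)$ time we can compute $[\gamma]_{X'}$, $[\tau]_{X'}$ and $[\id]_{X,X'}$ for a layout $X'$ with
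\[
\cut_{X'}(\gamma)+\cut_{X'}(\tau)\le b .
\]
\end{lemma}
\begin{proof}
Chop each run of $\gamma$ in $X$ into \emph{clusters} of $B$ consecutive points, the last one possibly shorter. There are at most $25b+|V|/B\le37b$ clusters. Let $Z$ be the layout whose groups are the clusters, with slots $1,\dots,B$ used in order. One lookup per cluster gives $[\id]_{X,Z}$.

Clusters are paths, so contracting them and deleting loops and parallel edges leaves a simple planar graph $Q$ with at most $37b$ vertices. Hence $Q$ has $O(b)$ edges, and there are $O(b)$ distinct pairs $(Z(p),Z(\gamma p))$ and $(Z(p),Z(\tau p))$. We compute
\[
[\gamma]_Z=[\id]_{X,Z}\,[\gamma]_X\,[\id]_{Z,X},
\]
and likewise $[\tau]_Z$. Since $Z$ refines $X$, every triple that occurs in Lemma~\ref{lem:tables}(b) is determined by one of these pairs. So this takes $O(b)$ time, and the arrays of the two tables give us $Q$.

Find $O(b/B^{3/2})$ vertices of $Q$ whose removal leaves components of at most $B^3$ vertices. Make each removed cluster a group of $X'$, and each component another group. The $j$th cluster of a group uses slots among $(j-1)B+1,\dots,jB$, so $r=B^4$ slots suffice.

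Every edge between different groups of $X'$ meets a removed cluster, and at most $B+2$ edges leave any cluster. Therefore $\cut_{X'}(\gamma)+\cut_{X'}(\tau)=O(b/\sqrt B)$ with an absolute constant. We choose $B_0$ so that this is at most $b$ and the separator theorem applies.

The table $[\id]_{Z,X'}$ has one bundle per cluster. The three required tables are products of tables already computed. As $Z$ also refines $X'$, their triples are again determined by the $O(b)$ pairs above.\qed
\end{proof}

\section{Layered Tour Data Structure}\label{sec:ds}

\subsection{Definition of Layered Tour}

We call each operation of the epoch a \emph{step}, except that a $\cnt$ on a window containing no interval is answered from the dictionaries alone. Let $J_t$ be the interval set after step $t$, with $J_0=\emptyset$. A step first \emph{touches} all points of between one and three intervals. An update touches only the interval that it inserts or removes.

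Let $h$ be least with $B^h>N$, so that $h=O(\log N/\log\log N)$. There are \emph{levels} $0,\dots,h$. During step $t$ put
\[
e_k=B^k\lfloor(t-1)/B^k\rfloor ,
\]
so that $e_0=t-1$ and $e_h=0$. The steps with the same value of $e_k$ form a \emph{phase} of level $k$. Let $S_k$ be the set of points touched since the end of step $e_k$. Then $S_0\subseteq\dots\subseteq S_h$ and $|S_k|\le12B^k$.

The sets $J_e$ with $e_k\le e<t$ differ only in intervals whose points are in $S_k$. Their tours therefore agree outside $S_k$. For a point $x$, let $\nxt_k(x)$ be the first point of $S_k$ at or after $x$ on any of these tours, or $\mathsf{nil}$ if $S_k$ is empty. Because the sets $S_k$ are nested,
\begin{equation}\label{eq:next}
\nxt_{k-1}(x)=\nxt_{k-1}(\nxt_k(x)).
\end{equation}
For $k\ge1$ let $\delta_k=D_{J_{e_{k-1}}}-D_{J_{e_k}}$. Lemma~\ref{lem:height}(a) and telescoping give
\begin{equation}\label{eq:delta}
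\delta_k(x)=\delta_k(\nxt_k(x)),\qquad D_{J_{t-1}}(x)=\sum_{k=1}^h\delta_k(x).
\end{equation}
If $S_k$ is empty, then $\delta_k=0$.

Level $k$ has a \emph{record} for each point of $S_k$. The record is linked to the records of the same point on the neighbouring levels, to the level-$k$ record of the other end of its chord, and to its interval. It also says whether the interval belongs to $J_{e_k}$. A dictionary holds $S_h$ in the order $\sigma$. The first invariant is:
\begin{itemize}
\item[(A1)] The records of level $k$ form a doubly linked cyclic list $L_k$ in the order $\pi_{J_{e_k}}|S_k$.
\end{itemize}

Now fix $k\ge1$ and put $b=B^{k-1}$. A phase of level $k$ consists of \emph{batches} of $b$ steps, which are the phases of level $k-1$. Let $A$ be the set of intervals touched in the completed batches of the phase, and let $V$ be the set of their points. Thus $S_k=V\cup S_{k-1}$, and each record says whether its point is in $V$. Write
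\[
J^-=J_{e_k},\qquad J^+=J_{e_{k-1}},\qquad \tau^\pm=\tau_{J^\pm\cap A},\qquad \gamma=\pi_{J^-\setminus A}|V=\pi_{J^+\setminus A}|V .
\]
By Lemma~\ref{lem:planar}(a), $\alpha=\gamma\tau^-$ and $\varphi=\gamma\tau^+$ are the tours of $J^-$ and $J^+$ restricted to $V$.

We keep $L_k$ divided into \emph{blocks} of consecutive points. A point entering the list joins the block of its successor and takes a free slot there. A block that reaches $2B$ points is split into halves, and its points receive new addresses. There are at most $1+12b$ blocks, and each insertion changes $O(1)$ addresses in the amortised sense. These changes are only logged until the batch ends. The \emph{home layout} $H$ of $V$ is the division into blocks as it stood at the end of the last completed batch.

If $V\ne\emptyset$, the tour of $J^+$ is divided into \emph{segments}, one for each $o\in V$. The segment of $o$ starts just after $\varphi^{-1}o$ and ends with $o$. We call $o$ \emph{marked} if its segment contains a point of $S_{k-1}$, and then $\first(o)$ is the first such point. The remaining invariants are as follows.
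\begin{itemize}
\item[(A2)] Each record of $V$ holds its $H$-address. There are two more layouts $X$ and $Y$ of $V$, with
\[
\cut_X(\gamma)+\cut_X(\tau^-)\le b,\qquad \cut_Y(\gamma)+\cut_Y(\tau^+)\le b .
\]
We store $[\id]_{H,X}$, $[\id]_{X,Y}$, $[\gamma]_X$, $[\tau^-]_X$, $[\gamma]_Y$, $[\tau^+]_Y$ and $[\varphi]_Y$, and the lists of runs of $\gamma$ and of $\varphi$ in $Y$.
\item[(A3)] Each group of $Y$ has a short word holding the \emph{colour} $\delta_k(p)\bmod3$ of each of its points. Each run of $\gamma$ in $Y$ stores the exact value of $\delta_k$ at its first point. Each record of $S_k\setminus V$ stores its exact value of $\delta_k$.
\item[(A4)] Each group of $Y$ has an array of pointers to the records of its marked points, and a short word sending marked slots to positions in this array. The records of $o$ and $\first(o)$ point to each other. A split-find structure on the runs of $\varphi$ flags those that contain a marked point.
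\end{itemize}
All tables in (A2) have size $O(b)$, with an absolute constant. For $[\id]_{H,X}$ this is Claim~\ref{cl:tuples} applied to $\alpha$, and for $[\id]_{X,Y}$ it is the same claim applied to $\gamma$. The size of each other table is at most the number of groups plus the cut. Two translations lead from a record of $V$ to its $Y$-address.

\subsection{Maintaining Layered Tour}

\begin{lemma}\label{lem:descend}
Given the level-$k$ record of a point $y$, where $k\ge1$, we can find $\delta_k(y)$ and $\nxt_{k-1}(y)$ in $O(1)$ amortised time, apart from an additive $O(b)$ per batch.
\end{lemma}
\begin{proof}
If $y\notin V$, then $\delta_k(y)$ is stored. Otherwise find the run of $\gamma$ through $y$. By Lemma~\ref{lem:planar}(c), consecutive values of $\delta_k$ along the run differ by at most $1$, so the colours determine these differences. One lookup gives $\delta_k(y)$ minus the value stored for the run.

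If $y\in S_{k-1}$, then $\nxt_{k-1}(y)=y$, and if $S_{k-1}$ is empty, the answer is $\mathsf{nil}$. In the remaining case $y\in V$, and the tour after $y$ passes through the segments of $\varphi y,\varphi^2y,\dots$ in turn. So $\nxt_{k-1}(y)=\first(o)$, where $o$ is the first marked point in this sequence. A lookup finds $o$ if it lies later in the run of $\varphi$ through $y$. If it does not, at most two split-find queries give the cyclically next flagged run, and a lookup gives its first marked slot. The array in (A4) leads to the record of $o$.\qed
\end{proof}

\noindent\emph{The operation $\mathsf{touch}$:} To touch a point $x$, we first compute $y_k=\nxt_k(x)$ for all $k$. If $x\in S_h$, then $y_h=x$. Otherwise $y_h$ is the successor of $x$ in the dictionary, to which we then add $x$. The other $y_k$ follow from~\eqref{eq:next} and Lemma~\ref{lem:descend}. We then make two kinds of change, where all conditions refer to the state before the operation.
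\begin{enumerate}
\item On each level with $x\notin S_k$, we create a record for $x$ and insert it into $L_k$ just before $y_k$. For $k\ge1$ the record receives the value $\delta_k(y_k)$. If $y_k=\mathsf{nil}$, it forms the list alone and receives the value $0$.
\item On each level $k\ge1$ with $x\notin S_{k-1}$ and $V\neq\emptyset$, we update the marks. If $y_k$ is an unmarked point of $V$, we mark it and set $\first(y_k)=x$. If instead $y_k=\first(o)$ for some $o$, we set $\first(o)=x$. In any other case nothing changes.
\end{enumerate}
Once all four points of an interval have been touched, we link the ends of its chords on every level.

\begin{lemma}\label{lem:touch}
The operation $\mathsf{touch}$ preserves (A1)--(A4) and takes $O(\log N/\log\log N)$ amortised time.
\end{lemma}
\begin{proof}
The first change preserves (A1) by the definition of $\nxt_k$, and (A3) by~\eqref{eq:delta}. Invariant (A2) is not affected.

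For (A4), observe that the part of the tour from $x$ up to, but excluding, $y_k$ contains no point of $S_k$. Hence $x$ and $y_k$ lie in the same segment, say that of $o$. If $o$ is unmarked, its segment contains no point of $S_k$ other than $o$. Then $y_k=o$, and $x$ becomes $\first(o)$. If $o$ is marked, then $\first(o)$ either equals $y_k$ or precedes $x$ in the segment. The second change treats each of these cases correctly.

We spend $O(1)$ amortised time per level, growing the arrays of (A4) by doubling, and we make $O(1)$ dictionary operations.\qed
\end{proof}

\noindent\emph{The operation $\cnt$:} We find the least interval $i$ and the greatest interval $j$ inside the window, and the greatest interval $g$ of $I$. We touch these intervals. Their points now have records on all levels, so~\eqref{eq:delta} and Lemma~\ref{lem:descend} give their heights. Their cyclic order is read from $L_0$. Lemma~\ref{lem:count} then gives the answer.

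\smallskip
\noindent\emph{The operations $\mathsf{insert}$ and $\mathsf{remove}$:} We touch the interval $i$ and compute the heights of $i^3$ and $i^4$, which the update does not change. Lemma~\ref{lem:height}(c) gives $D_{J_t}-D_{J_{t-1}}$ on $S_0$. We then record that $i$ has entered or left $I$. After a $\cnt$ step this difference of heights is simply $0$.

\smallskip
\noindent\emph{The end of a step:} Let $\ell$ be greatest such that $B^\ell$ divides $t$; note that $\ell<h$. Each of the levels $1,\dots,\ell+1$ has just completed a batch. We \emph{refresh} them in this order, as described below. We then empty the levels $0,\dots,\ell$, whose phases have ended. On the levels above $\ell+1$, neither $e_k$ nor $e_{k-1}$ changes, so nothing needs to be done.

\subsection{Correctness of the refresh operation}

Refreshing level $k$ replaces $V$ by $V'=S_k$ and $J^+$ by $J_t$, and keeps $J^-$. We write primes for the new objects. The new function is $\delta_k'=\delta_k+\eta$, where $\eta=D_{J_t}-D_{J_{t-b}}$. The values of $\eta$ on $S_{k-1}$ are available in $O(1)$ time each. For $k=1$ they have just been computed. For $k>1$ they are the values of $\delta'_{k-1}$ on the level that has just been refreshed.

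\begin{lemma}\label{lem:refresh}
We can establish (A2)--(A4) for the new objects, with no marked points, in $O(b+u)$ time, where $u$ is the number of address changes logged during the batch.
\end{lemma}
\begin{proof}
Let $W=V'\setminus V$. Then $W\subseteq S_{k-1}$ and $1\le|S_{k-1}|\le12b$. We proceed in five stages. If $V$ is empty, we start from empty tables.

\smallskip
\emph{1. Updating the colours.} Compute $\delta_k'(p)$ exactly for every $p\in S_{k-1}$. Cut the runs of $\varphi$ just before each marked point, which gives $O(b)$ stretches. Going backwards round the list of runs, find for each stretch the first marked point $o$ after it. As in Lemma~\ref{lem:descend}, every point $p\notin S_{k-1}$ of the stretch has $\nxt_{k-1}(p)=\first(o)$. Hence $\eta(p)=\eta(\first(o))$ by Lemma~\ref{lem:height}(a). One lookup adds this value modulo $3$ to the colours of the whole stretch.

Now extend $X$ and $Y$ to $V'$ by giving each point of $W$ a group of its own. Overwrite the colours of the points of $S_{k-1}$, using their exact values. All colours are now those of $\delta_k'$.

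\smallskip
\emph{2. Updating the tables.} By (A1), the list $L_k$ is $\alpha'$. The records give $\tau'^-$ and $\tau'^+$. So we can evaluate $\gamma'=\alpha'\tau'^-$ and its inverse on records in $O(1)$ time.

Since $J^-$ is unchanged, $\alpha'|V=\alpha$ and $\tau'^-$ extends $\tau^-$. It follows that $\gamma'p=\gamma p$ for every $p\in V$ with $\gamma'p\notin W$. Also, $\tau'^+$ agrees with $\tau^+$ on $V\setminus S_{k-1}$. Thus $O(b)$ entries, which we can list, turn the old tables into $[\gamma']_X$, $[\tau'^-]_X$, $[\gamma']_Y$, $[\tau'^+]_Y$ and the extended $[\id]_{X,Y}$. We have
\[
\cut_X(\gamma')\le25b,\qquad\cut_Y(\gamma')\le25b,\qquad\cut_X(\tau'^-)\le13b .
\]
Let $H'$ be the present division into blocks. Changing the entries of the logged points, which include $W$, turns $[\id]_{H,X}$ into $[\id]_{H',X}$. We then write the new home addresses into the records of these points. By Lemma~\ref{lem:tables}(a), this stage takes $O(b+u)$ time.

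\smallskip
\emph{3. Regrouping.} Apply Lemma~\ref{lem:regroup} to $\gamma',\tau'^-$ and $X$, obtaining $X'$. Apply it separately to $\gamma',\tau'^+$ and $Y$, obtaining $Y'$. Both graphs are planar by Lemma~\ref{lem:planar}(b), since $J^-$ and $J_t$ are each monotonic.

\smallskip
\emph{4. Reconnecting the layouts.} Compute the products
\begin{align*}
[\id]_{H',X'}&=[\id]_{X,X'}\,[\id]_{H',X},\\
[\id]_{X',Y'}&=[\id]_{Y,Y'}\,[\id]_{X,Y}\,[\id]_{X',X},\\
[\varphi']_{Y'}&=[\gamma']_{Y'}\,[\tau'^+]_{Y'} .
\end{align*}
The layouts $H'$, $X$ and $X'$ all have cut $O(b)$ with respect to the cyclic permutation $\alpha'=\gamma'\tau'^-$. The layouts $X'$, $X$, $Y$ and $Y'$ all have cut $O(b)$ with respect to the cyclic permutation $\gamma'$. So, by Claim~\ref{cl:tuples}, the first two lines involve $O(b)$ triples. In the third line the three groups of a triple coincide for all but at most $b$ points, and there are at most $b$ groups. By Lemma~\ref{lem:tables}(b), the stage takes $O(b)$ time.

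\smallskip
\emph{5. Recovering the exact values.} List the runs of $\gamma'$ and of $\varphi'$ in $Y'$. Move the colours from $Y$ to $Y'$ by one lookup per bundle of $[\id]_{Y,Y'}$. By Lemma~\ref{lem:planar}(c), the colours determine every difference $\delta_k'(\gamma'p)-\delta_k'(p)$. One pass over the runs of $\gamma'$, with $O(1)$ lookups per run, therefore gives $\delta_k'$ at their first points up to a common additive constant. The exact value at any point of $S_{k-1}$ fixes this constant.

Finally, erase the at most $12b$ old marks, note in the records of $W$ that they now belong to $V'$, and start a new split-find structure on the runs of $\varphi'$.\qed
\end{proof}

\noindent\emph{Complexity.} A step touches at most $12$ points and computes $O(1)$ heights, in $O(\log N/\log\log N)$ amortised time. Level $k$ is refreshed once every $B^{k-1}$ steps. By Lemma~\ref{lem:refresh} and the amortised bound on address changes, this costs $O(1)$ amortised time per step. The same is true of initialising its split-find structures and of emptying it. Summing over the levels gives $O(h)$. Level $k$ occupies $O(\min\{B^k,N\})$ words, so the total space is $O(N)$. Together with the division into epochs, Lemmas~\ref{lem:descend}--\ref{lem:refresh} prove our main theorem.

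\begin{theorem}\label{thm:main}
On a word RAM with integer endpoints of $O(1)$ words, a monotonic set of $n$ intervals can be maintained deterministically in $O(n)$ space so that $\mathsf{insert}$, $\mathsf{remove}$, $\mathsf{query}$ and $\cnt$ each take $O(\log n/\log\log n)$ amortised time.
\end{theorem}

\noindent{\bf Remark.} We never form the table $[\id]_{H,Y}$. The layout $H$ has a small cut for $\alpha$ and the layout $Y$ has a small cut for $\gamma$, but we have no cycle that is good for both. The layout $X$ is good for both cycles, and this is why it is kept. It lets the algorithm tolerate new chords that cross chords removed earlier.

\smallskip

For the lower bound we use the theorem of Fredman and Saks~\cite{fs}. With cells of $O(\log m)$ bits, maintaining $m$ bits under flips and prefix parity queries requires $\Omega(\log m/\log\log m)$ amortised cell probes per operation, over sequences of at least $m$ operations. The reduction is in the style of those for dynamic connectivity~\cite{msvt}.

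\begin{proposition}[Sharpness of the $\log n/\log\log n$ bound]\label{prop:lower}
With words of $\Theta(\log n)$ bits, any data structure supporting $\mathsf{insert}$, $\mathsf{remove}$ and $\mathsf{query}$ needs $\Omega(\log n/\log\log n)$ amortised time per operation. This holds even if all intervals have the same length and no three of them pairwise overlap.
\end{proposition}
\begin{proof}
Let $x_1,\dots,x_m$ be the bits. All intervals have length $7$. For $0\le j\le m$, an interval $a_j$ starts at $12j$. If $x_j=0$, one further interval starts at $12j-6$. If $x_j=1$, two further intervals start at $12j-8$ and $12j-4$. The initial set takes $2m+1$ insertions. A flip takes three updates, with the removals done first.

Consecutive starting times differ by $4$ or $6$. So each interval overlaps its neighbours in the order $\prec$ and no others. The greedy optimal set thus consists of the intervals with an even number of predecessors. The interval $a_j$ has $2j+x_1+\dots+x_j$ predecessors, so $\mathsf{query}(a_j)$ reveals the parity of the $j$th prefix. Since $n=\Theta(m)$, the bound follows.\qed
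\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Layered tour of a non-monotonic set of intervals}\label{sec:overlap}

Let $I$ be arbitrary, and suppose that at no time do more than $d$ of its intervals pairwise overlap. As in~\cite{gp}, we consider the set $M$ of intervals of $I$ that contain no other. It is monotonic. The least interval starting after a given time always lies in $M$. So $I$ and $M$ have the same greedy optimal set and the same value of $\cnt$ in every window. We store $M$ in a layered tour.

To maintain $M$, keep $I$ sorted by increasing starting time, with ties broken by decreasing finishing time. An interval is in $M$ exactly when it finishes strictly before all later intervals of this list. Among the intervals after any position, the earliest finishing time is attained by the first member of $M$.

To insert $i$, find the first member $q$ of $M$ after $i$. If $q$ exists and $f(q)\le f(i)$, then $M$ does not change. Otherwise we remove from $M$ the members before $i$ that finish no earlier than $f(i)$, and then add $i$. The removed members are consecutive in $M$ and all contain $i$, so there are at most $d$ of them.

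Removing an interval outside $M$ does not change $M$. If we remove $i\in M$, then only the intervals between $i$ and the preceding member of $M$ (or the head of the list) can enter $M$. Each of them contains $i$, so there are at most $d$. We take $i$ out of $M$ and scan these intervals from right to left, keeping the least finishing time seen so far, beginning with that of the next member of $M$. This identifies the new members.

Each update therefore causes $O(d)$ operations on dictionaries and on the layered tour. If there are no removals, each interval enters and leaves $M$ at most once. We have proved the following.

\begin{theorem}\label{thm:overlap}
In the model of Theorem~\ref{thm:main}, a set of $n$ intervals with at most $d$ pairwise overlapping members can be maintained with $O(d\log n/\log\log n)$ amortised time per update and $O(\log n/\log\log n)$ amortised time per $\mathsf{query}$ and $\cnt$. If intervals are only inserted, the factor $d$ disappears.
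\end{theorem}

\subsection{Distances in proper interval graphs}

Let $I$ be monotonic again, and join two intervals by an edge when they overlap. Write $\ell^-$ for the predecessor of $\ell$. Call $\ell$ a \emph{break} if it is compatible with $\ell^-$, and keep the breaks in a dictionary. For every $\ell$ that overlaps $\ell^-$, define
\[
\ell^*=(2s(\ell),\,2f(\ell^-)+1).
\]
These intervals form a monotonic set $I^*$, which we store in a layered tour. An update of $I$ changes $O(1)$ breaks and $O(1)$ members of $I^*$, and we perform the removals first.

Let $i\prec j$. If there is a break $\ell$ with $i\prec\ell\preceq j$, then $i$ and $j$ are not connected. If they overlap, their distance is $1$. The next lemma covers the remaining case.

\begin{lemma}\label{lem:dist}
If $f(i)<s(j)$ and no break $\ell$ satisfies $i\prec\ell\preceq j$, then the distance between $i$ and $j$ is $2+\cnt(2f(i)+1,\,2s(j))$, where $\cnt$ refers to $I^*$.
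\end{lemma}
\begin{proof}
The intervals within distance $t$ of $i$ cover a segment of the line. Let $x_t$ be its right end, so that $x_0=f(i)$. The distance from $i$ to $j$ is $1+\min\{t:x_t\ge s(j)\}$.

Suppose that $x_t<s(j)$, and let $\ell$ be the least interval starting after $x_t$. Then $i\prec\ell\preceq j$, so $\ell$ is not a break, and $x_{t+1}=f(\ell^-)$. Moreover, $\ell^*$ is the least member of $I^*$ starting after $2x_t+1$, and it finishes at $2x_{t+1}+1$. Hence the greedy rule, applied to $I^*$ inside the window, selects exactly one interval for each $t\ge1$ with $x_t<s(j)$.\qed
\end{proof}

\begin{theorem}\label{thm:dist}
In the model of Theorem~\ref{thm:main}, a proper interval graph given by a monotonic set of $n$ intervals supports insertions and removals that keep the set monotonic, and exact distance queries, in $O(\log n/\log\log n)$ amortised time. For words of $\Theta(\log n)$ bits this is optimal.
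\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:dist} and Theorem~\ref{thm:main}. For the lower bound, the graph in the proof of Proposition~\ref{prop:lower} is a path, in which the distance from $a_0$ to $a_j$ is $2j+x_1+\dots+x_j$.\qed
\end{proof}

\noindent\emph{Conclusion.} For words of $\Theta(\log n)$ bits, the amortised complexity of dynamic monotonic interval scheduling is $\Theta(\log n/\log\log n)$, strictly below that of the dynamic trees previously used to solve it. The constants are large, and we have not implemented the algorithm. We leave open whether the same bound can be achieved in the worst case.

\end{document}
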